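# Breakdown of Fast Robust Regression: The Peña–Yohai Estimator at Gaussian Designs and, Unless NP = RP, Every Polynomial-Time Equivariant Estimator in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

S-estimators of regression have a high breakdown point whenever the predictors are in general position. This guarantee concerns a global minimizer, which software replaces by the output of a fast heuristic. We give two limits on what survives the replacement. The first concerns the Peña–Yohai estimator, the usual deterministic starting point. For $p\ge2$ centered Gaussian predictors, its breakdown point is $O(\{(p+\log n)/n\}^{1/4})$ with high probability, even after reweighting iterations that decrease the S-loss. The second concerns all algorithms. Unless NP = RP, no regression and scale equivariant estimator computable in polynomial time has a breakdown point bounded away from zero over all designs in general position. This holds with $n=Kp$ for any fixed integer $K\ge2$, and with outliers in the response only. Under the same assumption, no polynomial-time method, equivariant or not, identifies the relevant predictors on all such designs, even if all but an arbitrarily small fixed fraction of the responses are free of noise.

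## 1 Introduction

Consider the linear regression model
$$
y_i=\mu+x_i^\top\beta+u_i,\qquad i=1,\dots,n,
$$
with $p$ predictors, where some observations may have been replaced by arbitrary values. The basic measure of protection against such outliers is the breakdown point (Donoho and Huber, 1983). If the predictors are in general position, a suitably tuned S-estimator tolerates about $(n-p)/2$ outliers (Rousseeuw and Yohai, 1984). No distributional assumption is needed. Breakdown bounds are also known for the penalized S-estimators PENSE (Cohen Freue et al., 2019) and adaptive PENSE (Kepplinger, 2021).

These estimators minimize non-convex objectives. In practice they are computed by local iterations from a short list of starting points. The usual deterministic list is that of Peña and Yohai (1999); see Maronna et al. (2019) and Christidis and Salibian-Barrera (2026). Kepplinger (2021) bases the computation of adaptive PENSE on a penalized version of it, with the aim of avoiding local minima created by contamination. The theoretical support given by Peña and Yohai covers a single group of identical outliers. To our knowledge, it has remained open whether their estimator has a high breakdown point.

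Behind this lies the question of whether any fast algorithm can keep the guarantee of the S-estimator. Hawkins and Olive (2002) showed that resampling algorithms can lose the properties of the estimators they approximate. Bernholt (2006) proved that several particular high-breakdown estimators are NP-hard to compute. This leaves room for other estimators, or for approximations that miss the optimum but retain its robustness. Polynomial-time estimators that tolerate a constant fraction of outliers do exist under distributional conditions on the predictors (Klivans et al., 2018; Diakonikolas et al., 2019).

Existing hardness results for linear systems do not settle the question. Guruswami and Raghavendra (2009) showed that almost satisfiable systems are hard to solve even approximately. Their equations involve three variables each, and on such designs every equivariant estimator has breakdown point $O(1/p)$, whatever its running time. The hardness result of Hardt and Moitra (2013) assumes the small set expansion hypothesis and concerns subspaces that hold a small fraction of the points.

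What is needed are hard instances on which the S-estimator succeeds with a wide margin. In the language of coding theory, the number of errors must be far below the minimum distance of the code spanned by the design. This is a real analogue of the bounded-distance decoding problem (Vardy, 1997). The reduction of Dumer et al. (2003) for finite fields requires more errors than half the minimum distance.

Our first result is that the Peña–Yohai estimator has asymptotic breakdown point zero for Gaussian predictors when $2\le p=o(n)$. The result needs no complexity assumption. Copies of eight points, placed on two nearly parallel lines in the predictor space, contaminate every subset that the procedure examines in every iteration.

Our second result is that no repair can restore the classical guarantee, unless NP = RP. For every regression and scale equivariant estimator computable in polynomial time, the breakdown point comes arbitrarily close to zero on some designs in general position. The result follows from a hardness theorem for exact fits, which also applies to penalized estimators and to variable selection.

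Section 2 describes the Peña–Yohai estimator, and Section 3 formalizes fast computation. Section 4 states the theorems and explains the ideas behind them. All proofs are in the Appendix.

### 1.1 Notation

We write $\theta=(\mu,\beta)$ and $r_i(\theta)=y_i-\mu-x_i^\top\beta$. The design $X$ is in *general position* if any $p+1$ of the vectors $(1,x_i)$ are linearly independent. The breakdown point $\epsilon^*(T;X,y)$ of an estimator $T$ is the largest $m/n$ such that $T$ stays bounded over all replacements of at most $m$ observations. If only responses may be replaced, we write $\epsilon^*_y$, so that $\epsilon^*\le\epsilon^*_y$.

The number of non-zero entries of a vector or tensor is $\|\cdot\|_0$, and $[N]=\{1,\dots,N\}$. The assumption NP $\ne$ RP says that NP-complete problems have no randomized polynomial-time algorithms.

## 2 The Peña–Yohai estimator

For $\delta\in(0,1/2]$, the M-scale of the residuals is
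$$
\hat\sigma(\theta)=\inf\Big\{\sigma>0:\ \frac1n\sum_{i=1}^n\rho\big(r_i(\theta)/\sigma\big)\le\delta\Big\},
$$
and the S-estimator minimizes it. We assume the following condition, which holds for Tukey's bisquare.

**[A1]** The function $\rho$ is even, continuous and non-decreasing on $[0,\infty)$, with limit 1. For some constant $C_\rho$, $0<\rho(t)\le C_\rho t^2$ for all $t\neq0$.

The Peña–Yohai (PY) procedure minimizes $\hat\sigma$ over a list of least squares fits. It starts with the active set $\mathcal A=[n]$ and repeats the following steps.

1. Fit least squares on $\mathcal A$. Let $H$ be the hat matrix, $d_i=r_i/(1-h_{ii})$ the leave-one-out residuals, and $D=\operatorname{diag}(d_i)$. The *principal sensitivity components* are an orthogonal basis of the range of $H$ consisting of eigenvectors of $HD^2H$.
2. For each component $z$, rank the observations in $\mathcal A$ by $z_i$, by $-z_i$ and by $|z_i|$, breaking ties in favor of the smaller index. For each ranking, fit least squares on the $\lceil|\mathcal A|/2\rceil$ observations with the smallest values. These fits and the fit on $\mathcal A$ are the *candidates*.
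3. Among the candidates and the previously selected fit, select a fit $\theta$ with the smallest M-scale on the full sample.
4. Set $\mathcal A=\{i:|r_i(\theta)|<c_1\hat\sigma(\theta)\}$, where $c_1>0$ is fixed.

The PY estimate is the last selected fit. The stopping rule plays no role below.

The estimate is usually refined. Fix $c_2>0$. A *reweighting step* from $\theta$ is a weighted least squares fit with weights in $[0,1]$, in which every observation with $|r_i(\theta)|<c_2\sigma$ has weight at least $1/2$. Here $\sigma$ is the M-scale of $\theta$ or of an earlier fit in the same sequence. This covers the usual iterations for bisquare S- and MM-estimators. It also covers the least squares refit after outlier rejection with which Peña and Yohai conclude.

## 3 Computing robust estimates in polynomial time

An estimator $T$ is *equivariant* if it is regression and scale equivariant:
$$
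T(X,y+\mu\mathbf 1+X\beta)=T(X,y)+(\mu,\beta),\qquad T(X,\lambda y)=\lambda T(X,y)\quad(\lambda>0).
$$
We do not require affine equivariance. Some restriction is needed, since the constant estimator $T=0$ never breaks down.

We call $T$ *computable in polynomial time* if a randomized algorithm, given rational data, approximates every coordinate of $T$ to within $1/4$ with probability at least $1/2$, in time polynomial in the bit length of the data.

The hard instances will have the following form. For an integer $K\ge2$ and $\epsilon\in(0,1)$, a rational sample $(X,y)$ is a *$(K,\epsilon)$-exact-fit sample* with coefficient vector $\beta$ if:

**[E1]** $n=Kp$ and $X$ is in general position.

**[E2]** $\beta\in\{0,1\}^p$ and $\|\beta\|_0\le\sqrt p$.

**[E3]** $y_i=x_i^\top\beta$ for all but at most $\epsilon n$ indices $i$.

For small $\epsilon$ and large $K$, such a sample poses no statistical difficulty. The true hyperplane contains at least $(1-\epsilon)n$ observations, while any other regression hyperplane contains at most $(\epsilon+1/K)n$.

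## 4 Breakdown theory

**Theorem 1.** *Assume [A1] and $p\ge2$. Let $x_1,\dots,x_n$ be i.i.d. centered Gaussian vectors with non-singular covariance matrix. There is a constant $C$, depending only on $\rho,\delta,c_1,c_2$, such that with probability at least $1-1/n$ the following statements hold for every $y\in\mathbb R^n$.*

*(i) In the model with intercept, let $T$ be the PY estimator. It may be followed by any number of reweighting steps that do not increase the M-scale, and then by one arbitrary reweighting step. Then*
$$
\epsilon^*(T;X,y)\le C\Big(\frac{p+\log n}{n}\Big)^{1/4}.
$$

*(ii) In the model without intercept, let $T$ be obtained by any number of reweighting steps from any candidate of any iteration. Then*
$$
\epsilon^*(T;X,y)\le C\Big(\frac{p+\log n}{n}\Big)^{1/2}.
$$

The proof uses two clusters of leverage points whose directions are nearly parallel. Either cluster alone forces the same wrong slope. In the geometry of the contaminated design, however, the clusters are almost orthogonal, and no sensitivity component flags both. A candidate that leaves some of the outliers with large residuals has a larger M-scale than ordinary least squares, so it is never selected. Step 4 therefore never removes an outlier.

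Theorem 1 is about one algorithm. The next theorem is about all of them.

**Theorem 2.** *Fix an integer $K\ge2$. Suppose that a randomized polynomial-time algorithm, given any $(K,\epsilon)$-exact-fit sample with $p$ sufficiently large, outputs with probability at least $1/2$ a list of vectors containing $\beta$.*

*(i) If this holds for some fixed $\epsilon\in(0,1)$, then NP = RP.*

*(ii) If it holds for $\epsilon=\exp\{-(\log n)^{1-\eta}\}$ with some fixed $\eta\in(0,1)$, then every problem in NP has a randomized quasi-polynomial-time algorithm.*

Since $\beta$ is binary, finding it is the same as selecting the relevant predictors. Theorem 2 thus applies to every polynomial-time variable selection method, including any polynomial-time implementation of adaptive PENSE with any tuning rule. It also applies to searches for starting points. Unless NP = RP, no polynomial-time procedure can always produce a list of subsets of size at least $p+1$ of which one is free of outliers, because that subset would determine $\beta$.

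For an estimator $T$, let $\epsilon_K(T,p)$ be the infimum of $\epsilon_y^*(T;X,y)$ over all samples with $p$ predictors, $n=Kp$ observations and $X$ in general position. For a suitably tuned S-estimator, this quantity tends to $(1-1/K)/2$.

**Theorem 3.** *Let $T$ be equivariant and computable in polynomial time, and fix an integer $K\ge2$.*

*(i) If NP $\neq$ RP, then $\liminf_{p\to\infty}\epsilon_K(T,p)=0$.*

*(ii) If some problem in NP has no randomized quasi-polynomial-time algorithm, then for every $\eta\in(0,1)$ we have $\epsilon_K(T,p)<\exp\{-(\log n)^{1-\eta}\}$ for infinitely many $p$.*

*(iii) If NP $\neq$ RP, there are no $\epsilon>0$ and polynomial $P$ with the following property. For every rational design $X$ satisfying [E1], of bit length $b$, with probability at least $1/2$ over uniformly distributed errors $u\in\{-1,1\}^n$, the bound $\|T(X,\tilde y)\|\le2^{P(b)}$ holds for all $\tilde y$ with $\|\tilde y-u\|_0\le\epsilon n$.*

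In (i) and (ii), breakdown is exhibited at a noise-free sample. Part (iii) shows that noise does not help once boundedness is made quantitative, even with an exponentially large bound. Penalized S-estimators are not regression equivariant, so Theorem 3 does not contradict their breakdown bounds. For them the relevant statement is Theorem 2.

The proof of Theorem 2 constructs a subspace containing one sparse vector $e$, which encodes the solution of an NP-complete problem. Every vector of the subspace that is not a multiple of $e$ has many times more non-zero entries. The vector $e$ then supplies the outliers.

We first obtain the ratio $3/2$. This step follows Austrin and Khot (2014) and Bhattiprolu et al. (2025), who use the fact that matrices of rank at least two in a tensor code have large support. The latter authors also use kernels of random matrices to work over the reals. Uniqueness of $e$ comes from the isolation lemma of Mulmuley et al. (1987). Related uniqueness questions for lattices are studied by Hecht and Safra (2025).

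The essential step is to amplify the ratio. Ordinary tensor powers, as used by Dumer et al. (2003), fail here, because $e\otimes\cdots\otimes e\otimes v$ has the same ratio to $e^{\otimes k}$ as $v$ has to $e$. We show that the linearized relations $v_i^2=v_i$, familiar from Sherali and Adams (1990), exclude all such tensors. The ratio then becomes $(3/2)^k$.

## 5 Conclusions

The robustness of an S-estimator does not carry over automatically to the algorithm that computes it. The PY estimator breaks down under a vanishing fraction of outliers at Gaussian designs with $2\le p=o(n)$. Unless NP = RP, equivariance, polynomial running time and a breakdown point bounded away from zero on all designs in general position cannot be had together. Guarantees for fast algorithms must therefore assume more about the predictors than general position.

The results have limits. Theorem 1 concerns the unpenalized procedure of Section 2, and with an intercept it covers refinement of the selected fit only. The designs in Theorem 2 are worst-case designs and need not be well conditioned.

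Random subsets of $p+1$ observations solve the exact-fit problem in polynomial time when $\epsilon=O(\log n/p)$. The range between this fraction and the one in Theorem 2(ii) is not settled here.

## Appendix A: Proofs

### A.1 Breakdown of the Peña–Yohai estimator

**Proof of Theorem 1.** The procedure is affine equivariant, so we may assume $x_i\sim N(0,I_p)$. Put $\nu=C_0\{(p+\log n)/n\}^{1/2}$, where $C_0$ is a large absolute constant. Let $\bar\nu=\sqrt\nu$ in case (i) and $\bar\nu=\nu$ in case (ii). In case (ii), all intercepts below are zero.

We replace the first $m=8g$ observations, where $g=\lceil C_1\bar\nu n\rceil$. Let $\mathcal O$ denote these indices and $\mathcal C$ the remaining, clean ones, and put $\varepsilon=m/n$. The constants $c,C$ below do not depend on $C_1$, which is chosen large. We may then assume that $\nu$ and $\varepsilon$ are sufficiently small, since otherwise the theorem holds by enlarging its constant.

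With probability at least $1-1/n$, the clean predictors are in general position and have two further properties.

* Every intersection of at most three half-spaces contains a proportion of them that is within $\nu$ of its Gaussian measure.
* For every $\theta$, the root mean square of $\mu+x_i^\top\beta$ over $\mathcal C$ lies between $(1-\nu)\|\theta\|$ and $(1+\nu)\|\theta\|$.

The first is the uniform deviation bound for a class of VC dimension $O(p)$, combined with the bounded differences inequality. The second is the singular value bound for isotropic sub-Gaussian rows. See Vershynin (2018, Theorems 8.3.23 and 4.6.1). Fix such a design.

Call a fit *tilted* if $\|\beta\|\ge1-\nu$. We show that whenever $|y_i|\le\nu$ on $\mathcal C$, the outliers can be chosen so that every estimate named in the theorem is tilted. Applying this to $y/B$ and multiplying all responses by $B\to\infty$ proves breakdown.

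Let $e_1,e_2$ be the first two coordinate vectors. Put $v_1=e_1$ and $v_2=e_1+\nu e_2$, and let $v_1^*,v_2^*$ be the dual basis in their span. The outliers are $g$ copies of each of the eight points
$$
(x,y)=(\xi Lv_j,\ \xi L+\xi' j\nu),\qquad j\in\{1,2\},\quad \xi,\xi'\in\{-1,1\}.
$$
Those with a given $j$ form *cluster $j$*. We take $L$ large. The symbols $O_L$ and $o_L$ refer to $L\to\infty$ with the clean data fixed. They are uniform over weights and over the finitely many active sets.

*Step 1: fits that use an outlier are tilted.* At $\theta^*=(0,e_1)$ the outliers have residuals $\xi'j\nu$. Hence
$$
\sum_{i=1}^nr_i(\theta^*)^2\le|\mathcal C|(1+C\nu)\tag{1}
$$
for every $L$.

Let $\theta$ be a weighted least squares fit with weights in $[0,1]$, in which some clean observation and some member of cluster $j$ have weight at least $1/2$. By (1), both have residuals $O_L(1)$. If $\|\beta\|<1$, the clean observation gives $\mu=O_L(1)$, and the outlier then gives $v_j^\top\beta=1+O_L(1/L)$. As $\|v_j\|\le(1+\nu^2)^{1/2}$, the fit is tilted for large $L$. If $\|\beta\|\ge1$, it is tilted by definition.

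*Step 2: tilted fits with small scale retain all outliers.* Let $Z\sim N(0,1)$ have density $\phi$, and put $\Psi(\tau,a)=E\rho(\tau(Z+a))$. This function is non-decreasing in $\tau$, and $\Psi(\tau,0)\to1$ as $\tau\to\infty$. We use the identities
$$
\rho(t)=\int_0^\infty 1\{|t|>u\}\,d\rho(u),
$$
$$
P(|Z+a|>v)-P(|Z|>v)=\int_0^{|a|}\{\phi(v-t)-\phi(v+t)\}\,dt .
$$
They give
$$
|\Psi(\tau,0)-\Psi(\tau',0)|\le|\log(\tau/\tau')|,\qquad 0\le\Psi(\tau,a)-\Psi(\tau,0)\le a^2 .
$$
For $\tau$ in a compact subset of $(0,\infty)$, they also give $\Psi(\tau,a)-\Psi(\tau,0)\ge c\min(a^2,1)$.

For tilted $\theta$, the set $\{i\in\mathcal C:|r_i(\theta)|\le u\}$ lies between the slabs $\{|\mu+x^\top\beta|\le u\pm\nu\}$. Their Gaussian measures differ by at most $C\nu$. Consequently, for all $\sigma>0$,
$$
\Big|\frac1n\sum_{i\in\mathcal C}\rho\Big(\frac{r_i(\theta)}\sigma\Big)-(1-\varepsilon)\Psi\Big(\frac{\|\beta\|}\sigma,\frac{\mu}{\|\beta\|}\Big)\Big|\le C\nu.\tag{2}
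$$
Since $\delta\le1/2$, every tilted fit satisfies
$$
\hat\sigma(\theta)\ge c\|\beta\|.\tag{3}
$$
In particular, its M-scale solves the defining inequality with equality.

Let $\theta_0$ be the least squares fit on the full sample. It is tilted by Step 1, so its clean residual sum of squares is at least $|\mathcal C|(1-C\nu)$. Comparison with (1) gives
$$
\|\theta_0\|\le1+C\nu,\qquad\mu_0^2\le C\nu,\qquad\sum_{i\in\mathcal O}r_i(\theta_0)^2\le C\nu n .
$$
By (1), (3) and [A1], the number $\tau_0=1/\hat\sigma(\theta_0)$ lies in $[c,C]$. Hence (2) and [A1] yield
$$
\delta\le(1-\varepsilon)\Psi(\tau_0,0)+C\nu.\tag{4}
$$

Call $\theta$ *trapped* if it is tilted and $\hat\sigma(\theta)\le\hat\sigma(\theta_0)$. For such a fit $\|\beta\|/\hat\sigma(\theta)\ge(1-\nu)\tau_0$, so (2) gives
$$
\delta\ge(1-\varepsilon)\Psi(\tau_0,0)+c\min\Big(\frac{\mu^2}{\|\beta\|^2},1\Big)+\frac1n\sum_{i\in\mathcal O}\rho\Big(\frac{r_i(\theta)}{\hat\sigma(\theta)}\Big)-C\nu .
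$$
By (4), the two middle terms are at most $C\nu$. Thus $|\mu|\le C\bar\nu\|\beta\|$. Each outlier occurs $g$ times, so $\rho(r_i(\theta)/\hat\sigma(\theta))\le C/C_1$ on $\mathcal O$. For large $C_1$ it follows that
$$
|r_i(\theta)|<\min(c_1,c_2)\,\hat\sigma(\theta)\qquad\text{for all }i\in\mathcal O.\tag{5}
$$

For $l=1,2$, the clean observations with $|r_i(\theta)|<c_l\hat\sigma(\theta)$ lie between two slabs symmetric about the origin. The half-widths of these slabs are $c_l\hat\sigma(\theta)/\|\beta\|\pm C\bar\nu$. By (3), there are at least $cn$ such observations.

A half-space bounded by a hyperplane through the origin contains half the Gaussian measure of a symmetric slab. Therefore the active set produced by a trapped fit satisfies
$$
\mathcal O\subset\mathcal A,\qquad|\mathcal A\cap\mathcal C|\ge cn,\qquad
\#\{i\in\mathcal A\cap\mathcal C:x_i^\top\gamma\le0\}\le\tfrac12|\mathcal A\cap\mathcal C|+C\bar\nu n\tag{6}
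$$
for all $\gamma\ne0$. The initial set $\mathcal A=[n]$ also satisfies (6).

*Step 3: no component flags both clusters.* Let $\mathcal A$ satisfy (6). Replace the first two predictors by $x_i^\top v_j^*/L$, $j=1,2$, and the response by $y_i-x_{i1}$. This changes neither $H$ nor the residuals, and the new response does not depend on $L$.

As $L\to\infty$, the $j$th new column converges to the vector that equals $\xi_i$ on cluster $j$ and zero elsewhere. By general position, the limiting design has full column rank even after deleting any one row. Hence all $d_i$ have finite limits.

In the limit, each of the two new columns is orthogonal to the other columns and to the response. The outliers therefore have a common leverage $h<1$ and residuals $\xi_i'j\nu-\mu_{\mathcal A}$, where $\mu_{\mathcal A}$ is the limiting intercept. Over cluster $j$, the average of $\xi_id_i^2$ thus tends to 0, and the average of $d_i^2$ tends to
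$$
\lambda_j=\frac{j^2\nu^2+\mu_{\mathcal A}^2}{(1-h)^2}.
$$
Note that $\lambda_2-\lambda_1\ge3\nu^2$.

Write a component as $z_i=\gamma_0+x_i^\top\gamma$, normalized so that $\gamma_0^2+\|\gamma\|^2=1$. Its eigenvalue $\lambda$ lies in $[0,\max_id_i^2]$. On cluster $j$ we have $z_i=\gamma_0+\xi_i\alpha_j$, where $\alpha_j=Lv_j^\top\gamma$.

The vector $(D^2-\lambda I)z$ is orthogonal to the range of $H$. Taking its inner product with the $j$th new column gives
$$
\sum_{i\in\text{cluster }j}(d_i^2-\lambda)(\xi_i\gamma_0+\alpha_j)=O_L(1/L).
$$
Hence $\alpha_j\{\lambda_j-\lambda+o_L(1)\}=o_L(1)$ for $j=1,2$. For at least one $j$ we have $|\lambda_j-\lambda|\ge\nu^2$. For large $L$, every component therefore satisfies
$$
\min(|\alpha_1|,|\alpha_2|)\le\nu.\tag{7}
$$

*Step 4: every half-sample contains an outlier.* If $\gamma=0$, all values are tied and the first observation, an outlier, is kept. Let $\gamma\ne0$.

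Some outlier has $z_i\le\gamma_0$. Every clean observation preceding it in the ranking by $z_i$ satisfies $x_i^\top\gamma\le0$. The ranking by $-z_i$ is symmetric.

For the ranking by $|z_i|$, take $j$ with $|\alpha_j|\le\nu$, as provided by (7). Some outlier has $|z_i|=\big||\gamma_0|-|\alpha_j|\big|$. There are two cases.

* If $|\alpha_j|\le|\gamma_0|$, the clean observations preceding it satisfy $|\gamma_0+x_i^\top\gamma|\le|\gamma_0|$. They all lie in one of the half-spaces $\pm x^\top\gamma\le0$.
* If $|\gamma_0|<|\alpha_j|$, they satisfy $|x_i^\top\gamma|\le2\nu$, with $\|\gamma\|\ge1/2$. There are at most $C\nu n$ of them.

By (6), in each ranking the first outlier is preceded by at most
$$
\tfrac12|\mathcal A\cap\mathcal C|+C\bar\nu n<\tfrac12|\mathcal A\cap\mathcal C|+4g=\tfrac12|\mathcal A|
$$
observations, so it is kept. Each half-sample also contains a clean observation, because $|\mathcal A|>2m$. By Step 1, all candidates are tilted.

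*Step 5: conclusion.* The fit $\theta_0$ is a candidate in the first iteration, and the selected M-scale never increases. By induction, every active set satisfies (6), every candidate is tilted, and every selected fit is trapped.

In case (i), a reweighting step from a trapped fit $\theta$ uses a scale $\sigma\ge\hat\sigma(\theta)$. By Step 2, it gives weight at least $1/2$ to all outliers and to some clean observation. Its result is tilted by Step 1, and is trapped again if the M-scale has not increased. This proves (i).

In case (ii), consider a weighted fit with weights $w_i$ in which a member of cluster $j$ has weight at least $1/2$. The normal equation in direction $v_j^*$, together with (1) and the Cauchy–Schwarz inequality, gives
$$
\sum_{i\in\text{cluster }j}w_i\xi_ir_i=O_L(1/L).
$$
On this cluster $\xi_ir_i=\pm j\nu-L(v_j^\top\beta-1)$. Hence $L|v_j^\top\beta-1|\le3\nu$ for large $L$. The fit is therefore tilted, and all residuals in cluster $j$ are at most $5\nu$ in absolute value. By (3), the cluster receives weight at least $1/2$ in the next step. Induction from any candidate proves (ii). ∎

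### A.2 Preliminary results on sparse vectors in subspaces

Let $w\ge2$ be even, and let $q$ be a prime between $20w^{22}$ and $40w^{22}$. Put
$$
B=10w(wq)^{20},\qquad I=[w]\times\{0,1\}\times[B],\qquad N=|I|=20w^{22}q^{20}\le q^{21}.
$$
The indices with first coordinate $b$ form *block $b$*. For $s\in\{0,1\}^w$ and $t\in[B]^w$, let $v(s,t)\in\{0,1\}^I$ have its ones at the positions $(b,s_b,t_b)$, $b\in[w]$.

**Lemma 1.** *Let $A$ be a $20w\times N$ matrix with independent entries, uniform on the integers between $-(q-1)/2$ and $(q-1)/2$. Fix $s\in\{0,1\}^w$. With probability at least $0.8$, the real kernel of $A$ has the following properties.*

*(a) Every non-zero vector in it has more than $0.9w$ non-zero entries.*

*(b) The supports of any two linearly independent vectors in it together cover more than $1.7w$ indices.*

*(c) It contains $v(s,t)$ for some $t\in[B]^w$.*

*Proof.* The rank of an integer matrix over $\mathbb R$ is at least its rank modulo $q$. Applying this to the column submatrices of $A$, it suffices to prove (a) and (b) over $\mathbb F_q$, where $A$ is uniformly distributed. By the union bound, (a) fails with probability at most
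$$
(Nq)^{0.9w}q^{-20w}\le q^{-0.2w},
$$
and (b) fails with probability at most
$$
(Nq^2)^{1.7w}q^{-40w}\le q^{-0.9w}.
$$

For (c), let $S_l$ be a sum of $l$ independent entries. The function $\varphi(u)=Ee^{2\pi\mathrm iuS_1}$ is real. As $w$ is even,
$$
\zeta:=P(S_w=0)=\int_0^1|\varphi|^w .
$$
Fourier inversion and Hölder's inequality give, for $0\le l\le w$,
$$
\max_aP(S_l=a)\le\int_0^1|\varphi|^l\le\zeta^{l/w}.\tag{8}
$$
Since $S_w$ takes at most $wq$ values, (8) implies $\zeta\ge1/(wq)$.

Let $Y$ count the $t$ with $Av(s,t)=0$, so that $EY=B^w\zeta^{20w}$. Suppose that $t$ and $t'$ agree in $j$ positions. Conditioning on the columns used by $t$ and applying (8) to each row shows that both are counted with probability at most $\zeta^{20w}\zeta^{20(w-j)}$.

For uniformly chosen $t,t'$, the number $j$ is binomial with parameters $w$ and $1/B$. Therefore
$$
\frac{EY^2}{(EY)^2}\le\Big(1+\frac{\zeta^{-20}}B\Big)^w\le e^{0.1}.
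$$
Thus $P(Y>0)\ge e^{-0.1}>0.9$, and the lemma follows. ∎

Let $V\subset\mathbb R^J$ be a subspace, $\ell$ a linear functional on $\mathbb R^J$, and $\pi_i$ the $i$th coordinate functional. We regard a tensor $S\in V^{\otimes k}$ as a multilinear form in $k$ functionals, so that its entries are $S(\pi_{i_1},\dots,\pi_{i_k})$. For $k\ge2$, define
$$
V^{[k]}=\big\{S\in V^{\otimes k}\text{ symmetric}:\ S(\pi_i,\pi_i-\ell,\cdot,\dots,\cdot)=0\text{ for all }i\in J\big\}.\tag{9}
$$
We equip this subspace with the functional $\ell^{\otimes k}$. Call a vector $e$ *Boolean* if its entries are 0 or 1 and $\ell(e)=1$. If $e\in V$ is Boolean, then $e^{\otimes k}$ is a Boolean element of $V^{[k]}$.

**Lemma 2.** *Let the subspace $W\subset\mathbb R^I$ have properties (a) and (b) of Lemma 1, and let $\ell(v)=w^{-1}\sum_iv_i$. Suppose that $W$ contains exactly one Boolean vector $f$. Then $\|f\otimes f\|_0=w^2$, and every $S\in W^{[2]}$ that is not a multiple of $f\otimes f$ satisfies $\|S\|_0\ge\frac32w^2$.*

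*Proof.* The vector $f$ has $w$ ones, which gives the first claim.

If $S$ has rank one, then $S=\pm v\otimes v$ with $0\ne v\in W$, and (9) says that $v_i^2=v_i\ell(v)$ for all $i$. Hence $\ell(v)\neq0$ and $v/\ell(v)$ is Boolean, so $S$ is a multiple of $f\otimes f$.

If $S$ has rank at least two, it has two independent columns in $W$. By (b), more than $1.7w$ rows are non-zero. Each row lies in $W$, so (a) gives $\|S\|_0>1.53w^2$. ∎

**Lemma 3.** *Suppose that $e\in V$ is Boolean and that $\|v\|_0\ge d$ for every $v\in V$ that is not a multiple of $e$. Then $\|S\|_0\ge d^k$ for every $S\in V^{[k]}$ that is not a multiple of $e^{\otimes k}$.*

*Proof.* Put $\psi_i=\pi_i-e_i\ell$, so that $\psi_i(e)=0$. Consider the numbers
$$
S(\psi_{i_1},\dots,\psi_{i_j},\ell,\dots,\ell),\qquad1\le j\le k,\quad i_1,\dots,i_j\in J.\tag{10}
$$
If they all vanish, then expanding $\pi_i=\psi_i+e_i\ell$ and using symmetry gives $S=S(\ell,\dots,\ell)\,e^{\otimes k}$, contrary to the hypothesis. So we may choose a non-zero number in (10) with $j$ maximal.

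Suppose that $j<k$, and write $i=i_1$. If $e_i=0$, then $\pi_i=\psi_i$, and (9) reads
$$
S(\psi_i,\psi_i,\dots)=S(\psi_i,\ell,\dots).
$$
If $e_i=1$, then $\pi_i=\psi_i+\ell$, and (9) reads
$$
S(\psi_i,\psi_i,\dots)=-S(\ell,\psi_i,\dots).
$$
In both cases, symmetry allows us to replace one argument $\ell$ in (10) by $\psi_i$ without making the value zero. This contradicts maximality. Hence $S(\psi_{i_1},\dots,\psi_{i_k})\ne0$ for some indices $i_1,\dots,i_k$.

We show by induction on $k$ that any $S\in V^{\otimes k}$ with this last property satisfies $\|S\|_0\ge d^k$. The case $k=0$, a non-zero scalar, is trivial. For $k\ge1$, define $v\in V$ by
$$
v_i=S(\pi_i,\psi_{i_2},\dots,\psi_{i_k}).
$$
Since $\psi_{i_1}(v)\ne0$, the vector $v$ is not a multiple of $e$, and so $\|v\|_0\ge d$. For each $i$ with $v_i\ne0$, the slice $S(\pi_i,\cdot,\dots,\cdot)\in V^{\otimes(k-1)}$ is non-zero at $(\psi_{i_2},\dots,\psi_{i_k})$. By induction it has at least $d^{k-1}$ non-zero entries. Summing over these slices completes the proof. ∎

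### A.3 Hardness of exact fits

**Proof of Theorem 2.** We reduce from the NP-complete problem Subset Sum (Karp, 1972). Given integers $a_0,a_1,\dots,a_w$, it asks whether $\sum_{b=1}^wa_bs_b=a_0$ for some $s\in\{0,1\}^w$. Appending zeros, we may assume that $w$ is even and large.

The reduction accepts only after checking a solution, so it never accepts an unsolvable instance. It suffices to show that it finds a solution with constant probability when one exists. Assume from now on that one does.

*Step 1: a subspace with one Boolean vector.* Draw $A$ as in Lemma 1. With probability at least $0.8$, properties (a) and (b) hold and the family
$$
\mathcal S=\Big\{v(s,t):\ Av(s,t)=0,\ \sum_ba_bs_b=a_0\Big\}
$$
is non-empty.

Draw independent weights $\kappa_i$, $i\in I$, uniformly from $[2N]$. The isolation lemma (Mulmuley et al., 1987) states that any non-empty family of subsets of an $N$-element set then has a unique member of minimum total weight with probability at least $1/2$. Let $\kappa_0$ be the minimum weight in $\mathcal S$.

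The reduction tries all $2Nw$ possible values of $\kappa_0$. It abandons any run in which a construction below is undefined or the assumed algorithm exceeds its time bound. We analyze the run with the correct value.

Let $\ell(v)=w^{-1}\sum_iv_i$, and let $W$ consist of the $v\in\mathbb R^I$ that satisfy
$$
Av=0,\qquad\sum_{i\in\text{block }b}v_i=\ell(v)\quad(b\in[w]),
$$
$$
\sum_{b=1}^wa_b\sum_{l=1}^Bv_{(b,1,l)}=a_0\ell(v),\qquad\sum_i\kappa_iv_i=\kappa_0\ell(v).
$$
The Boolean vectors of $W$ are exactly the members of $\mathcal S$ of weight $\kappa_0$. With probability at least $0.4$, therefore, $W$ satisfies the hypotheses of Lemma 2. Its Boolean vector $f$ displays a solution. We condition on this event.

*Step 2: amplification.* Put $M=N^{2k}$, $p=M^2$ and $n=Kp$, where $k\ge2$ is chosen so that
$$
\Gamma:=(3/2)^k\ge40(K+4)/\epsilon.\tag{11}
$$
In case (i), a constant $k$ suffices. In case (ii), take $k=\lceil(\log N)^{1/\eta}\rceil$. For large $w$ we then have $\log n\le5k^{1+\eta}$. Hence $\log(1/\epsilon)\le5k^{1-\eta^2}=o(k)$, and (11) holds.

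Let $U=(W^{[2]})^{[k]}\subset\mathbb R^M$, with its functional $\ell_U$. It contains the Boolean vector $e=f^{\otimes2k}$, which has $\omega=w^{2k}$ ones. By Lemmas 2 and 3, every non-zero vector of
$$
U_0=U\cap\ker\ell_U
$$
has at least $\Gamma\omega$ non-zero entries. The linear equations that define $U$ and $U_0$ can be written down without knowing $f$.

Let $p_0=\dim U_0\le M$. By Gaussian elimination, find a rational $M\times p_0$ matrix $G$ whose columns span $U_0$ and whose rows in some index set $J_0$ form the identity matrix. Also find $y^\circ\in U$ that vanishes on $J_0$ and has $\ell_U(y^\circ)=-1$. Then $y^\circ+e\in U_0$, so
$$
y^\circ=G\beta^\circ-e,\qquad\beta^\circ=e_{J_0}\in\{0,1\}^{p_0}.\tag{12}
$$
From $\beta^\circ$ we recover $e$, and the diagonal of $e$ is $f$. If $p_0=0$, then $e=-y^\circ$ and we are done. Otherwise $\Gamma\omega\le M$.

*Step 3: mixing the equations.* Put $Q=4^n$ and $R=\lfloor\epsilon M/(10\omega)\rfloor$. By (11), $R\ge\epsilon M/(20\omega)$. Generate $n$ independent observations of the form
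$$
(g,y)=\sum_{l=1}^Rc_l\,(G_{i_l},y^\circ_{i_l}),
$$
where $G_i$ is row $i$ of $G$. The indices $i_l$ are uniform on $[M]$, the coefficients $c_l$ are uniform on $[Q]$, and all are independent.

By (12), $P(y\ne g^\top\beta^\circ)\le R\omega/M\le\epsilon/10$. By Markov's inequality, with probability at least $0.9$ at most $\epsilon n$ observations violate $y=g^\top\beta^\circ$.

Fix a non-zero $v\in\mathbb R^{p_0}$. The vector $Gv$ has at least $\Gamma\omega$ non-zero entries. If some $i_l$ falls in its support, then $g^\top v=0$ has conditional probability at most $1/Q$. Hence
$$
P(g^\top v=0)\le\Big(1-\frac{\Gamma\omega}M\Big)^R+\frac1Q\le e^{-\Gamma\epsilon/20}+\frac1Q\le4^{-(K+3)}.\tag{13}
$$

Suppose that a given set of $p+1$ of the vectors $g$ does not span $\mathbb R^{p_0}$. When they are read in order, at least $p+1-p_0\ge p/2$ of them lie in the span of their predecessors, and this span is a proper subspace. For a fixed set of such positions, (13) and successive conditioning bound the probability by $2^{-(K+3)p}$.

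There are at most $2^n$ sets of vectors and at most $2^{p+1}$ sets of positions. Thus, with probability at least $1-2^{-p}$, every $p+1$ of the vectors $g$ span $\mathbb R^{p_0}$.

*Step 4: general position.* Append to each $g$ a further $p+1-p_0$ coordinates, independent and uniform on $[Q]$. For any $p+1$ rows, the first $p_0$ columns are linearly independent. The determinant of these rows is therefore a non-zero polynomial of degree at most $p+1$ in the appended entries. By the Schwartz–Zippel lemma, it vanishes with probability at most $(p+1)/Q$. All these determinants are non-zero with probability at least $1-(p+1)2^{-n}$.

Divide each observation, including its response, by its last appended coordinate. That coordinate becomes the intercept column, and the other $p$ coordinates form $x_i$. The division preserves the non-vanishing of the determinants and every exactly satisfied equation. With conditional probability at least $0.8$, we obtain a $(K,\epsilon)$-exact-fit sample with
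$$
\beta=(\beta^\circ,0,\dots,0),\qquad\|\beta\|_0\le M=\sqrt p .
$$

*Step 5: conclusion.* Run the assumed algorithm on this sample. Decode each vector in its list by (12), and test whether it yields a solution of the Subset Sum instance. A solution is found with probability at least $0.4\cdot0.8\cdot0.5=0.16$.

The numbers $q$ and $N$ are polynomial in $w$. The whole reduction, including exact Gaussian elimination, takes time polynomial in $M=N^{2k}$ and the length of the instance. Uniform integers are generated by rejection sampling, with negligible probability of exceeding this time. The total is polynomial in case (i) and quasi-polynomial in case (ii). Repeating the reduction a constant number of times proves both claims. ∎

### A.4 Breakdown of equivariant estimators

**Proof of Theorem 3.** We use the classical link between breakdown and exact fit (Rousseeuw and Leroy, 1987). Let $(X,y)$ be a $(K,\epsilon)$-exact-fit sample and put $r=y-X\beta$, so that $\|r\|_0\le\epsilon n$.

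Suppose that $\epsilon_K(T,p)\ge\epsilon$. The samples $(X,\lambda r)$, $\lambda>0$, differ from $(X,0)$ in at most $\epsilon n$ responses. Hence $T(X,\lambda r)=\lambda T(X,r)$ is bounded in $\lambda$, which forces $T(X,r)=0$. Regression equivariance gives $T(X,y)=(0,\beta)$, and rounding the computed approximation returns $\beta$.

If conclusion (i) failed, this argument would apply for some fixed $\epsilon>0$ and all large $p$. If conclusion (ii) failed, it would apply with $\epsilon=\exp\{-(\log n)^{1-\eta}\}$ for some $\eta$ and all large $p$. In either case Theorem 2 contradicts the complexity assumption.

For (iii), suppose that $\epsilon$ and $P$ exist, where we may take $\epsilon<1$. Draw $u$ and put $\lambda=2^{\lceil|P(b)|\rceil+3}$. By equivariance,
$$
T(X,\,y+u/\lambda)=(0,\beta)+\lambda^{-1}T(X,\,u+\lambda r).
$$
With probability at least $1/2$, the last term has norm at most $1/8$. Computing the left side and rounding thus returns $\beta$ with probability at least $1/4$. Three independent repetitions give a list that contains $\beta$ with probability greater than $1/2$. Theorem 2(i) then implies NP = RP. ∎
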